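# CepSTOP: Online Prediction of Nonstationary Time Series with Unknown Seasonal Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an online prediction method for time series that become stationary after an unknown product of seasonal differences. The number of periods, their lengths, the differencing orders (arbitrary real numbers) and the seasonal ARMA factors are all unknown. After a start-up phase whose length depends on neither the horizon $T$ nor the periods, the squared-loss regret against the true conditional mean is $\mathrm{poly}(p)\log^5T$, where $p$ is the total order of the model. The bound is uniform in the periods, including periods comparable to $T$. After start-up, the method uses $O(\log^2T)$ amortized arithmetic operations per round, however many periods there are. Earlier online methods either pay at least linearly in the longest period or enumerate candidate transformations. The proof works with the logarithm of the transfer function, in which transformations add and can be separated by Möbius inversion.

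## 1 Introduction

Many time series have a trend and several seasonal cycles at once. Electricity load, for example, repeats daily, weekly and yearly (Taylor, 2010). Multiplicative seasonal ARIMA models describe such data with a few parameters per cycle. At high sampling rates, however, one cycle can span many thousands of observations, so a model with few parameters can have very many lags.

Xie, Bijral and Lavista Ferres (2016) showed that online prediction improves when the right differencing transformation is applied first, and they posed the problem of learning that transformation online. Their method, NonSTOP, runs weighted majority over a list of transformations. It assumes one known period $s$. Its seasonal expert fits $M\gtrsim s$ lags and has regret $O(M^2\sqrt T)$. They left long memory models as future work.

Neither ingredient scales to unknown periods. A list covering $m$ periods has $T^{\Omega(m)}$ entries. Fitting every lag costs regret that grows with the longest period. We show that both costs can be avoided.

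### 1.1 Contributions

Our method, CepSTOP, applies to multiplicative seasonal ARFIMA processes with any number of unknown periods. Theorem 4.1 gives three guarantees.

- **Regret.** After start-up, the regret is polylogarithmic in $T$, polynomial in the model order, and independent of the periods.
- **Time.** The amortized cost per round is $O(\log^2T)$. This is what standard online convolution costs when the true filter is known.
- **Identification.** The method never reports differencing at a false period. It estimates each differencing order at rate $\tilde O(t^{-1/2})$ once logarithmically many cycles of that period have passed.

To our knowledge, no polynomial-time method was previously known to have the first guarantee, even for integer differencing orders. Proofs are in the appendix.

### 1.2 Related Work

Anava et al. (2013) and Liu et al. (2016) predict ARMA and ARIMA processes by fitting a long autoregression. Ghai et al. (2020) and Tsiamis and Pappas (2023) obtain regret polylogarithmic in $T$ for marginally stable systems. These bounds grow with the number of lags or the state dimension, which is at least the period for a seasonal model. Pai and Zheng (2026) allow adversarial noise, but need a known system or a real spectrum. Marsden and Hazan (2026) prove dimension-free bounds for bounded data when the spectrum avoids a wedge. Seasonal unit roots are spread around the whole circle.

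Exponential weights can exploit sparsity without conditions on the regressors (Gerchinovitz, 2013), but has no general polynomial-time implementation. Lasso analyses for autoregressions (Nardi and Rinaldo, 2011; Basu and Michailidis, 2015) assume stability. In our setting the lagged values can be almost collinear, and the filter need not be sparse: $m$ seasonal differences produce up to $2^m$ terms, and a fractional difference produces infinitely many. Porter-Hudak (1990) studies seasonal fractional differencing with a known period. Chan, Huang and Ing (2013) derive asymptotic prediction errors for nonseasonal ARFIMA models.

Several of our tools are classical. The cepstrum was introduced to detect echoes (Bogert, Healy and Tukey, 1963). Our start-up step is an exponentially tapered Whittle fit of Bloomfield's (1973) model; Hsu and Tsai (2009) use related models for seasonal long memory. Möbius inversion separates harmonics in the arithmetic Fourier transform (Tufts and Sadasiv, 1988). We also use soft thresholding (Donoho, 1995), the doubling idea behind Newton iteration for power series (Brent, 1976), and online multiplication (van der Hoeven, 2002).

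## 2 Preliminaries: Time Series Modeling

Time starts at $0$, and sequences vanish at negative times. We identify a sequence $f$ with the power series $\sum_n f_nz^n$, so that the backshift is multiplication by $z$. All norms are norms of coefficient sequences. In particular, $\|fg\|_q\le\|f\|_1\|g\|_q$.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $f_{<n}$ | $\sum_{i<n}f_iz^i$ |
| $\rho_j^{(n)}(y)$ | $\sum_{i<n}y_iy_{i+j}\big/\sum_{i<n}y_i^2$, with $0/0=0$ |
| $\operatorname{soft}(b,\tau)$ | $\operatorname{sign}(b)\max(\lvert b\rvert-\tau,0)$ |
| $\mu$ | the Möbius function |

We will repeatedly use the fact that

$$|b-c|\le\tau\quad\Longrightarrow\quad|\operatorname{soft}(b,\tau)-c|\le\min(|c|,2\tau).\tag{1}$$

### 2.1 Multi-Seasonal ARFIMA

Let $s_1,\dots,s_m$ be distinct positive integers and $d_1,\dots,d_m$ real numbers. Let $\phi_j,\theta_j$ be real polynomials with constant term $1$. The process driven by a sequence $u$ is

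$$x=\psi u,\qquad \psi(z)=\prod_{j=1}^m\frac{\theta_j(z^{s_j})}{\phi_j(z^{s_j})\,(1-z^{s_j})^{d_j}}.\tag{2}$$

SARIMA is the case $m=2$, $s_1=1$, with nonnegative integer orders. Fractional orders give long memory, and negative orders give over-differenced series. We write $d(s)=d_j$ if $s=s_j$, and $d(s)=0$ otherwise.

### 2.2 The Cepstrum

The cepstrum is the power series $c=\log\psi$. Let $\pi_j(i)$ be the sum of the $i$th powers of the inverse roots of $\phi_j$, minus the same sum for $\theta_j$. Then $c_0=0$ and

$$c_n=\sum_{j:\,s_j\mid n}\frac{s_j}{n}\bigl(d_j+\pi_j(n/s_j)\bigr).\tag{3}$$

Filtering the data with $e^{-\hat c}$ gives $e^{c-\hat c}u$. The quality of this transformation therefore depends on the error $c-\hat c$, and not on how fast $x$ grows.

## 3 Learning the Transformation

We make two assumptions on the model.

- **U1)** The data satisfy (2), and $\sum_j(1+|d_j|+\deg\phi_j+\deg\theta_j)\le p$ for an integer $p\ge2$.
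- **U2)** Every root of every $\phi_j$ and $\theta_j$ has modulus at least $e^\gamma$, where $0<\gamma\le1$.

Neither assumption restricts the periods. The margin in U2 is measured per cycle, so the roots of $\theta_j(z^{s_j})$ can be within about $\gamma/s_j$ of the unit circle. The assumptions give

$$|\pi_j(i)|\le(\deg\phi_j+\deg\theta_j)e^{-\gamma i},\qquad \|c_{<n}\|_1\le p\log(en).\tag{4}$$

Suppose we know each $c_n$ with $n<L$ to within $\eta$. The total error may be $L\eta$, which is too large to exponentiate. Thresholding alone does not fix this, because it discards the tails $d_j/i$ in (3), which are not summable. Algorithm 1 recovers these tails from their arithmetic structure.

For an integer $L\ge8$, let $\mathcal Q$ consist of the $2p+1$ smallest primes that are at least $\gamma^{-1}\log L$. Put

$$Q=\max\mathcal Q,\quad H=\max_{s\le L}\sum_{k\mid s}\frac1k,\quad K=2pQ,\quad P=5KH,\quad \ell=\log(eL).$$

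Chebyshev's prime estimates give $Q=O(\gamma^{-1}\log L+p\log p)$. The classical bound on the sum of divisors gives $H=O(\log\log L)$.

**Algorithm 1: DECODE$(b,L,\eta)$**

1. For $1\le s<L/Q$, let $\tilde D(s)$ be the median of the numbers $q\,b_{sq}$, $q\in\mathcal Q$.
2. For these $s$, set $\hat d(s)=\operatorname{soft}\bigl(\sum_{k\mid s}\mu(k)\tilde D(s/k)/k,\ 2QH\eta\bigr)$. Set $\hat d(s)=0$ for all other $s$.
3. For $1\le n<2L$, set $a_n=\sum_{s\mid n}\hat d(s)\,s/n$.
4. Set $\hat c_n=a_n+\operatorname{soft}(b_n-a_n,\eta)$ for $1\le n<L$, and $\hat c_n=a_n$ for $L\le n<2L$.
5. Return $\hat d$ and $\hat c$.

**Theorem 3.1.** *Assume U1 and U2. Suppose $\eta\ge p/L$ and $|b_n-c_n|\le\eta$ for $1\le n<L$. The output of Algorithm 1 has the following properties.*

*(a) For all $s$, $|\hat d(s)-d(s)|\le|d(s)|$. For $s<L/Q$, also $|\hat d(s)-d(s)|\le4QH\eta$.*

*(b) Write $(c-\hat c)_{<2L}=\delta+v$, with $\delta$ supported on $[1,L)$ and $v$ on $[L,2L)$. There is a set $\mathcal S$ of at most $K$ lags such that*

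$$\|\delta\|_\infty\le2\eta,\qquad\|\delta\|_1\le P\ell\eta,\qquad\|v\|_1\le2p,\qquad\sum_{n\notin\mathcal S}|v_n|\le P\eta.\tag{5}$$

*Remark 1:* The last inequality concerns lags about which the algorithm has received no direct information. All but $K$ of them are already accounted for.

## 4 CepSTOP

We now specify the noise. Let $(\mathcal F_t)$ be a filtration and write $u=\varepsilon+\iota$.

- **U3)** The sequence $\varepsilon$ is adapted. Conditionally on $\mathcal F_{t-1}$, the variable $\varepsilon_t$ has mean zero, variance at least $\sigma^2>0$, and $\mathbb E\exp(\varepsilon_t^2/(\kappa\sigma)^2)\le2$.
- **U4)** Each $\iota_t$ is $\mathcal F_{t-1}$-measurable, and $\sum_t\iota_t^2\le E\sigma^2$.

A process started from rest has $E=0$. The term $\iota$ allows adversarial shocks and, in a SARIMA recursion, unknown initial values. The learner knows $p,\gamma,\kappa,E$, but need not know $\sigma$. All implied constants depend only on $\kappa$.

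The best prediction with full knowledge of the model is $x_t^*=\mathbb E[x_t\mid\mathcal F_{t-1}]=x_t-\varepsilon_t$. For predictions $\hat x_t$ based on $x_{<t}$, define

$$\mathrm{Regret}(N,T)=\sum_{t=N}^{T-1}\mathbb E\bigl[(x_t-\hat x_t)^2-(x_t-x_t^*)^2\mid\mathcal F_{t-1}\bigr]=\sum_{t=N}^{T-1}(\hat x_t-x_t^*)^2.$$

**Scales.** Fix a failure probability $\alpha\le1/2$. Put $\Lambda(N)=C_0(E+\log(N/\alpha))$, where $C_0$ is a large constant. The algorithm uses the scales $L=8,12,16,24,32,48,\dots$, and $L^+$ denotes the scale after $L$. At scale $L$, set

$$\Lambda=\Lambda(2L),\qquad\eta=\eta_L=200\sqrt{\Lambda/L},\qquad\tau_n=200\,p\,\eta\sqrt{L/n}.$$

Choose a scale $L_0$ such that

$$10^7p^2P\ell\eta\le1\qquad\text{at every scale }L\ge L_0.\tag{6}$$

By the bounds on $Q$ and $H$, we can take $L_0$ polynomial in $p$, $1/\gamma$, $E$ and $\log(1/\alpha)$.

**Start-up.** Let $N_0$ be the least power of two such that, with $A=p\log(eN_0)$ and a large constant $C_1$,

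$$N_0\ge4AL_0,\qquad N_0\ge C_1A^5\Lambda(N_0)\,\eta_{L_0}^{-4}.\tag{7}$$

Then $N_0$ is polynomial in the same four quantities. With $r=e^{-4A/N_0}$, consider the convex problem

$$\min_a\ F(a)=\sum_{\omega^{4N_0}=1}|x_{<N_0}(r\omega)|^2\,e^{-2\operatorname{Re}a(\omega)},\tag{8}$$

over real polynomials $a$ of degree below $N_0$ with $a_0=0$ and $\|a\|_1\le A$.

**Algorithm 2: CepSTOP**

1. Predict $0$ for $t<N_0$. Solve (8) to within a factor $1+1/N_0$, and set $b_n=r^{-n}a_n$ for $1\le n<L_0$.
2. For $L=L_0,L_0^+,\dots$ in turn, do the following.

   **(i) Transform.** Set $(\hat d,\hat c)=\mathrm{DECODE}(b,L,\eta_L)$ and $y=e^{-\hat c}x$. Define
   $$\hat v_j^{(n)}=\operatorname{soft}\bigl(\rho_j^{(n)}(y),\tau_n\bigr)\ \text{ if } n\ge\Lambda,\qquad \hat v_j^{(n)}=0\ \text{ otherwise}.$$

   **(ii) Predict.** In each round $t<2L$ not yet played, predict
   $$\hat x_t=(x_t-y_t)+\sum_{j=L}^{t}\hat v_j^{(n(t-j))}\,y_{t-j}.$$
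   Here $n(i)$ is the largest power of two not exceeding $i/2$, with $n(0)=n(1)=0$.

   **(iii) Extend.** Set $\hat c'=\hat c+\sum_{L\le j<7L/4}\hat v_j^{(L/4)}z^j$.

   **(iv) Refine.** Set $b_j=\hat c'_j+\rho_j^{(L/4)}(e^{-\hat c'}x)$ for $1\le j<L^+$.

The algorithm is causal. Since $e^{-\hat c}$ has constant term $1$, the difference $x_t-y_t$ depends only on $x_{<t}$. So does the sum in (ii), because $j+n(t-j)\le t$. Steps (iii) and (iv) use only $x_{<2L}$.

The sum in (ii) handles long periods. A period $s$ first affects the data at time $s$, and waiting for another full cycle could cost regret of order $s$. Instead, the algorithm estimates each new lag from the first few observations that it affects.

**Theorem 4.1.** *Assume U1–U4. With probability at least $1-\alpha$, Algorithm 2 satisfies, for all $T>N_0$,*

$$\mathrm{Regret}(N_0,T)=O\Bigl(\sigma^2p^4(p+\gamma^{-1})^2\bigl(E+\log(T/\alpha)\bigr)\log^4T\Bigr).$$

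*On the same event, $\mathrm{Regret}(0,N_0)=O(\sigma^2(eN_0)^{2p+1})$, and Theorem 3.1(a) holds with $\eta=\eta_L$ at every scale $L\ge L_0$. The first $T$ rounds take $O(T\log^2T)+\mathrm{poly}(N_0)$ arithmetic operations. Neither $N_0$ nor any of these bounds depends on $s_1,\dots,s_m$.*

*Remark 1:* For any loss that is $G$-Lipschitz in the prediction, Cauchy–Schwarz bounds the realized excess loss over $x^*$ by $G\sqrt{T\cdot\mathrm{Regret}(0,T)}$. This gives $\tilde O(\sqrt T)$ regret for the losses of Xie et al., without dependence on the period. Their analysis allows heavier-tailed noise and places no margin on the AR roots.

*Remark 2:* Regret of order $p\log T$ is asymptotically necessary already for Gaussian autoregressions (Rissanen, 1984). Linear dependence on $E$ is also necessary, since a single shock $\iota_t=\pm\sigma\sqrt E$ of unknown sign costs $E\sigma^2$.

The bounds $p,\gamma,E$ need not be known either.

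**Corollary 4.2.** *There is a predictor, depending only on $\kappa$, that uses $O(T\log^2T)$ operations for $T$ rounds and satisfies $\mathrm{Regret}(0,T)\le(\log T)^{6+o(1)}$ almost surely on every process that obeys U1–U4 for some $p,\gamma,E$.*

## 5 Conclusions and Future Work

An unknown product of seasonal and fractional differences can be learned online without a list of candidates. The lengths of the periods affect neither the regret bound nor the running time.

We have not obtained the optimal powers of $p$ and $\log T$. The constants and the start-up length are large, and our bound on the loss during start-up is exponential in $p$. Running times count exact real operations, and we report no experiments. Natural next steps are to remove the margin in U2 and to treat seasonal cointegration, where the factors no longer commute.

## A Proof of Theorem 3.1

**Step 1: the medians.** Define $D(s)=\sum_{j:\,s_j\mid s}d_js_j/s$, and fix $s<L/Q$.

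Call a prime $q$ *bad* if some $s_j$ divides $sq$ but does not divide $s$. In that case $q=s_j/\gcd(s_j,s)$. Hence at most $m\le p$ primes are bad.

If $q\in\mathcal Q$ is not bad, then (3) gives

$$q\,c_{sq}=D(s)+\sum_{j:\,s_j\mid s}\frac{s_j}{s}\,\pi_j(sq/s_j).$$

By (4), the last sum has modulus at most $pe^{-\gamma q}\le p/L\le\eta$. Therefore $|qb_{sq}-D(s)|\le(Q+1)\eta$. This holds for at least $p+1$ of the $2p+1$ primes, so $|\tilde D(s)-D(s)|\le2Q\eta$.

**Step 2: the orders.** Since $sD(s)=\sum_{k\mid s}k\,d(k)$, Möbius inversion gives

$$d(s)=\sum_{k\mid s}\frac{\mu(k)}{k}D(s/k).$$

The quantity thresholded in line 2 is therefore within $2QH\eta$ of $d(s)$. Now (1) proves (a) for $s<L/Q$. For larger $s$, (a) holds because $\hat d(s)=0$. In particular, $\hat d$ vanishes outside $\{s_1,\dots,s_m\}$.

**Step 3: the remainder.** For $1\le n<2L$, it follows that

$$c_n-a_n=\sum_{j:\,s_j\mid n}\frac{s_j}{n}\bigl(d_j-\hat d(s_j)+\pi_j(n/s_j)\bigr).\tag{9}$$

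By (1), $|c_n-\hat c_n|\le|c_n-a_n|$ for all these $n$, and $|c_n-\hat c_n|\le2\eta$ for $n<L$. For every $s$,

$$\sum_{1\le n<L,\ s\mid n}\frac sn\le\ell,\qquad\sum_{L\le n<2L,\ s\mid n}\frac sn\le2.\tag{10}$$

Together with (a) and U1, this gives $\|v\|_1\le2p$.

Let $\mathcal S=\{is_j:1\le i\le2Q,\ 1\le j\le m\}$, so that $|\mathcal S|\le K$. Suppose $n<2L$, $n\notin\mathcal S$ and $s_j\mid n$. Then $n/s_j>2Q$, so $s_j<L/Q$ and $|\pi_j(n/s_j)|\le\eta$. The corresponding bracket in (9) has modulus at most $5QH\eta$. By (10),

$$\sum_{n\notin\mathcal S}|v_n|\le10pQH\eta=P\eta,\qquad\|\delta\|_1\le2K\eta+5pQH\ell\eta\le P\ell\eta.\qquad\blacksquare$$

## B Proof of Theorem 4.1

The predictions scale with the data, so we take $\sigma=1$. We work on the event of Lemma B.1 below. On that event the argument is deterministic, so reusing data causes no difficulty.

If $\|\delta\|_1\le1/4$, expanding the exponential gives

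$$\|e^\delta-1\|_q\le2\|\delta\|_q\quad(q=1,2,\infty),\qquad\|e^\delta-1-\delta\|_\infty\le\|\delta\|_\infty\|\delta\|_1.\tag{11}$$

Condition (6) implies $\Lambda\le L/8$ and $p\le1/\eta\le L\eta$.

We prove by induction that at each scale $L\ge L_0$ the input to DECODE satisfies

$$|b_n-c_n|\le\eta_L\qquad(1\le n<L).\tag{12}$$

Lemma B.3 is the base case. Assume (12) at scale $L$. Theorem 3.1 supplies $\delta,v,\mathcal S$ satisfying (5), and $\|\delta\|_1\le1/4$ by (6).

**Step 1: the new lags.** The error $v$ need not be small. However, it is supported on lags at least $L$, so $v^2\equiv0\pmod{z^{2L}}$. With $g=e^\delta-1$, we get the exact identity

$$y\equiv(1+v)(1+g)u\pmod{z^{2L}}.\tag{13}$$

Put $f=(v+g+gv)_{<2L}$, so that $f_{<L}=g_{<L}$. By (5) and (11),

$$\|f_{<L}\|_1\le\tfrac12,\quad\|f_{<L}\|_\infty\le4\eta,\quad1+\|f\|_1\le5p,\quad\|f-v\|_\infty\le12p\eta.$$

For $\Lambda\le n\le L$ and $L\le j\le2L-n$, Lemma B.2 gives

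$$|\rho_j^{(n)}(y)-v_j|\le132p\eta+150p\sqrt{\Lambda/n}\le\tau_n.$$

By (1),

$$|\hat v_j^{(n)}-v_j|\le\min(|v_j|,2\tau_n).\tag{14}$$

The bound by $|v_j|$ also holds when $n<\Lambda$, since the estimate is then zero.

**Step 2: the next scale.** Let $\delta'=(c-\hat c')_{<7L/4}$. Since $\tau_{L/4}=400p\eta$, (5) and (14) give

$$\|\delta'\|_\infty\le800p\eta,\qquad\|\delta'\|_1\le P\ell\eta+800pK\eta+P\eta\le162pP\ell\eta\le\tfrac14.$$

We have $e^{-\hat c'}x\equiv e^{\delta'}u\pmod{z^{7L/4}}$. Apply Lemma B.2 with $N=7L/4$ and $n=L/4$, and then apply (11). For $1\le j<L^+\le3L/2$,

$$
\begin{aligned}
|b_j-c_j|=\bigl|\rho_j^{(L/4)}(e^{-\hat c'}x)-\delta'_j\bigr|
&\le25\|\delta'\|_\infty\|\delta'\|_1+90\sqrt{\Lambda/L}\\
&\le3.24\cdot10^6\,p^2P\ell\eta^2+0.45\eta\\
&\le0.8\eta.
\end{aligned}
$$

The last line uses (6). Since $\eta_{L^+}\ge\sqrt{2/3}\,\eta_L>0.8\eta_L$, the induction is complete. In particular, Theorem 3.1(a) holds at every scale.

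**Step 3: the regret.** Let $t<2L$ and $L\le j\le t$. Then $t-j<L$, so (13) gives $y_{t-j}=((1+g)u)_{t-j}$. Writing $e_{j,t}=v_j-\hat v_j^{(n(t-j))}$, we obtain

$$x_t-\hat x_t-u_t=(gu)_t+\sum_{j\notin\mathcal S}e_{j,t}\,y_{t-j}+\sum_{j\in\mathcal S}e_{j,t}\,y_{t-j},\tag{15}$$

where both sums are restricted to $L\le j\le t$. We bound the sum of squares of each term over the rounds played at scale $L$. Note that (W1) gives $\|y_{<k}\|_2^2=O(k)$ for $\Lambda\le k\le L$.

*First term.* Expand the square, and use (W1) on the diagonal and (W2) off it:

$$\|(gu)_{<2L}\|_2^2\le O(L)\|g\|_2^2+\sqrt{2\Lambda L}\,\|g\|_1^2=O\bigl(LP\ell\eta^2+LP^2\ell^2\eta^3\bigr)=O(P\ell\Lambda).$$

Here we used $\|g\|_2^2\le\|g\|_\infty\|g\|_1$ and (6).

*Second term.* Since $|e_{j,t}|\le|v_j|$, Young's inequality gives the bound

$$\Bigl(\sum_{j\notin\mathcal S}|v_j|\Bigr)^2\|y_{<L}\|_2^2=O(P^2\Lambda).$$

*Third term.* By Cauchy–Schwarz, it is at most

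$$K\sum_{j\in\mathcal S\cap[L,2L)}\ \sum_{0\le i<2L-j}\bigl(v_j-\hat v_j^{(n(i))}\bigr)^2y_i^2.$$

Fix $j$. The indices $i<4\Lambda$ contribute $O(v_j^2\Lambda)=O(p^2\Lambda)$. The remaining indices fall into $O(\ell)$ blocks $[2n,4n)$ on which $n(i)=n\ge\Lambda$. By (14), each block contributes $O(\tau_n^2n)=O(p^2\Lambda)$. The third term is therefore $O(p^2K^2\ell\Lambda)$.

This dominates the first two bounds, because $H^2=O(\ell)$ and $H=O(K)$. There are $O(\log T)$ scales before time $T$, and at each of them $K=O(p(p+\gamma^{-1})\log T)$. Finally, $x_t^*-\hat x_t$ equals the left side of (15) plus $\iota_t$, and $\sum_t\iota_t^2\le E$. Summing over the scales proves the bound on $\mathrm{Regret}(N_0,T)$.

During start-up, (4) gives $\|\psi_{<N_0}\|_1\le e^A=(eN_0)^p$. Hence

$$\mathrm{Regret}(0,N_0)=\|(x-u+\iota)_{<N_0}\|_2^2=O\bigl((eN_0)^{2p+1}\bigr).$$

**Step 4: the running time.** We use two standard facts. Products and exponentials of power series modulo $z^n$ take $O(n\log n)$ operations (Brent, 1976). The first $n$ coefficients of a product can be produced online, each as soon as its inputs arrive, in $O(n\log^2n)$ operations (van der Hoeven, 2002).

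At scale $L$, the medians cost $O(pL/Q)=O(L)$. The primes, Möbius values and divisor sums cost $O(L\log L)$ by sieving. Steps (iii) and (iv) cost $O(L\log L)$. Computing $x_t-y_t$ online costs $O(L\log^2L)$.

For the sum in (ii), group the terms by the value $n=n(t-j)$. With the convention $\hat v_j^{(n)}=0$ for $j<L$, one group is

$$\sum_{2n\le i<\min(4n,L)}y_i\,\hat v^{(n)}_{t-i}.$$

Consider a block of rounds $t_0\le t<t_0+n$, where $t_0\ge L$. It involves $O(n)$ consecutive lags, all below $t_0-n$. Their estimates use only $y_{<t_0}$. At time $t_0$, one convolution of length $O(n)$ computes all these estimates, and a second computes the group for the entire block. Each of the $O(\log L)$ groups thus costs $O(\log L)$ per round. Summing over the scales gives $O(T\log^2T)$.

It remains to solve (8). The function $\log F$ is a log-sum-exp of affine functions whose linear coefficients have modulus at most $2$. Its second derivative along any segment between feasible points is therefore $O(A^2)$. After $k$ steps, the Frank–Wolfe method has error $O(A^2/k)$ (Jaggi, 2013). So $O(A^2N_0)$ steps, each of polynomial cost, suffice. $\blacksquare$

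**Lemma B.1.** *Let $\sigma=1$ and let $C_0$ be large enough. With probability at least $1-\alpha$, the following hold for all $N\ge2$, with $\Lambda=\Lambda(N)$.*

- *(W1) If $\Lambda\le n\le N$, then $n/2\le\|u_{<n}\|_2^2=O(n)$.*
- *(W2) If $j\ge1$ and $k+j\le N$, then $\bigl|\sum_{i<k}u_iu_{i+j}\bigr|\le\sqrt{\Lambda\max(k,\Lambda)}$.*

*Proof.* Fix $N$ and put $\lambda=C'(E+\log(N/\alpha))$, where $C'$ is a large constant. The variables $\varepsilon_t^2$ are conditionally sub-exponential, with conditional means between $1$ and $O(1)$. Apply the martingale Bernstein inequality and a union bound. Outside an event of probability $2N^2e^{-\Omega(\lambda)}$, every interval $I\subseteq[0,N)$ satisfies

$$\sum_{t\in I}\varepsilon_t^2=O(\max(|I|,\lambda)),\qquad\text{and}\qquad\sum_{t\in I}\varepsilon_t^2\ge0.9|I|\ \text{ if }|I|\ge\lambda.$$

For $j\ge1$, the variable $\varepsilon_i$ is known before time $i+j$, and $\varepsilon_{i+j}$ is conditionally sub-Gaussian. So there is a constant $C$ such that, for every real $\beta$,

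$$\mathbb E\exp\Bigl(\beta\sum_{i<k}\varepsilon_i\varepsilon_{i+j}-C\beta^2\sum_{i<k}\varepsilon_i^2\Bigr)\le1.$$

Take $\beta=\pm\sqrt{\lambda/\max(k,\lambda)}$ and apply Markov's inequality. Outside a further event of probability $2N^2e^{-\lambda}$, all the lagged sums of $\varepsilon$ are $O(\sqrt{\lambda\max(k,\lambda)})$. For large $C'$, the failure probabilities sum over $N$ to at most $\alpha$.

Adding $\iota$ changes the norm of a prefix by at most $\sqrt E$. By Cauchy–Schwarz, it changes a lagged sum by at most $E+O(\sqrt{E\max(k,\lambda)})$. Taking $\Lambda$ to be a large constant multiple of $\lambda$ proves both claims. $\blacksquare$

**Lemma B.2.** *Assume (W1) and (W2), and let $\Lambda=\Lambda(2L)$ and $N\le2L$. Suppose $y\equiv(1+f)u\pmod{z^N}$ with $f_0=0$. If $n\ge\Lambda$, $j\ge1$, $n+j\le N$ and $\|f_{<n}\|_1\le1/2$, then*

$$|\rho_j^{(n)}(y)-f_j|\le6\|f_{<n}\|_\infty\|f\|_1+30(1+\|f\|_1)\sqrt{\Lambda/n}.$$

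*Proof.* Put $h=1+f$ and $U=\|u_{<n}\|_2^2\ge n/2$. For $k\in\{0,j\}$, define

$$Y_k=\sum_{i<n}y_iy_{i+k}=\sum_{a<n}\ \sum_{b<n+k}h_ah_b\sum_{i<n}u_{i-a}u_{i+k-b}.$$

If $b=a+k$, the inner sum is $\|u_{<n-a}\|_2^2\le U$, with equality for $a=0$. Otherwise the smaller of the two indices starts at or below zero. The inner sum is then of the form in (W2), with at most $n$ terms, and its modulus is at most $\sqrt{\Lambda n}$. Since $\|h_{<n}\|_1\le3/2$,

$$
\begin{aligned}
|Y_j/U-f_j|&\le\|f_{<n}\|_\infty\|f\|_1+3\|h\|_1\sqrt{\Lambda/n},\\
|Y_0/U-1|&\le\tfrac12\|f_{<n}\|_\infty+\tfrac92\sqrt{\Lambda/n}.
\end{aligned}
$$

Also $\|(y-u)_{<n}\|_2\le\frac12\|u_{<n}\|_2$, so $Y_0\ge U/4$. Therefore

$$|Y_j/Y_0-f_j|\le4\bigl(|Y_j/U-f_j|+\|f\|_1\,|Y_0/U-1|\bigr),$$

which gives the claim. $\blacksquare$

**Lemma B.3.** *Assume (W1) and (W2). If $C_1$ is large enough, line 1 of Algorithm 2 gives $|b_n-c_n|\le\eta_{L_0}$ for $1\le n<L_0$.*

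*Proof.* Write $N=N_0$, $\Lambda=\Lambda(N)$, $\bar c=c_{<N}$ and $M=N/(4A)$. Then $r=e^{-1/M}$. By (7), $M\ge L_0$, and $M/\Lambda$ exceeds any prescribed constant if $C_1$ is large.

Since $\|\bar c\|_1\le A$, we have $\|x_{<N}\|_1\le e^A\|u_{<N}\|_1$. Hence

$$e^{-\bar c}x_{<N}=u_{<N}+w,$$

where $w$ is divisible by $z^N$ and $\|w\|_1\le e^{2A}\|u_{<N}\|_1$. On the circle $|z|=r$, this gives $|w(z)|\le e^{-2A}\|u_{<N}\|_1$. Now $\|u_{<N}\|_1=O(N)$ by (W1), and $e^{2A}\ge N^2$. Thus, uniformly for $|\omega|=1$,

$$W(\omega):=\bigl|e^{-\bar c(r\omega)}x_{<N}(r\omega)\bigr|^2=|u_{<N}(r\omega)|^2+O(1).$$

By (W1), the constant Fourier coefficient of $|u_{<N}(r\omega)|^2$ is at least $e^{-2}M/2$. For $1\le j<N$, its $j$th coefficient is

$$r^j\sum_{i<N-j}r^{2i}u_iu_{i+j}=r^j\sum_{k\ge1}(1-r^2)r^{2k-2}\sum_{i<\min(k,N-j)}u_iu_{i+j}.$$

The weights $(1-r^2)r^{2k-2}$ form a probability distribution with mean at most $M$. By (W2) and Jensen's inequality, the coefficient has modulus at most $\sqrt{\Lambda(M+\Lambda)}$. The coefficients with $|j|\ge N$ vanish.

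Let $\nu$ be the probability measure on the $4N$th roots of unity with weights proportional to $W$. There is no aliasing for $|j|<2N$, so

$$\Bigl|\int\omega^j\,d\nu\Bigr|\le\zeta:=C\sqrt{\Lambda/M}\qquad(0<|j|<2N)\tag{16}$$

for a constant $C\ge1$.

The polynomial $a^*(z)=\bar c(rz)$ is feasible in (8). Let $a$ be the computed solution, and put $\xi=2\operatorname{Re}(a^*-a)$. Then

$$\int e^\xi\,d\nu=F(a)/F(a^*)\le1+1/N.$$

The trigonometric polynomial $\xi$ has degree below $N$ and no constant term. Its Fourier coefficients have absolute sum at most $4A$. By (16),

$$\Bigl|\int\xi\,d\nu\Bigr|\le4A\zeta,\qquad\int\xi^2\,d\nu\ge2\|a^*-a\|_2^2-16A^2\zeta.$$

The elementary inequality $e^\xi\ge1+\xi+\xi^2/(2+|\xi|)$ gives

$$\int\xi^2\,d\nu\le(2+4A)(1/N+4A\zeta).$$

Therefore $\|a^*-a\|_2^2=O(A^2\zeta)$. For $n<L_0\le M$ we have $r^{-n}\le e$, so

$$|b_n-c_n|=r^{-n}|a_n-a_n^*|=O\bigl(A\,(A\Lambda/N)^{1/4}\bigr).$$

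By (7), this is at most $\eta_{L_0}$. $\blacksquare$

## C Proof of Corollary 4.2

Predict $0$ in round $0$. For the rounds $2^k\le t<2^{k+1}$, use a fresh copy of Algorithm 2, fed the entire history, with parameters

$$p=\gamma^{-1}=E=2+\lceil\log(k+1)\rceil,\qquad\alpha=(k+2)^{-2}.$$

For all large $k$, the process satisfies U1–U4 with these parameters, and $N_0=\mathrm{poly}(\log k)<2^k$. The failure probabilities are summable. By Theorem 4.1 and the Borel–Cantelli lemma, almost surely the regret on block $k$ is $O(\sigma^2k^5\log^6k)$ for all but finitely many $k$. Summing over $k\le\log_2T$ gives the regret bound. Block $k$ takes $O(2^kk^2)$ operations, including the replay of the history, which gives the running time. $\blacksquare$
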